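# Gaussian canonical correlation analysis with sparse regressions: A low-degree lower bound for unknown predictor covariance and a nearly matching algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvector-based sparse canonical correlation analysis (E-CCA) of Wang and Zhou assumes that each of $d$ responses has an $s$-sparse regression on $p$ predictors. Its guarantee needs $n\gg d(d+s)\log p$ observations. We study how far a fast method can lower this requirement, for Gaussian data with well-conditioned covariance and $d\le n\le p$. Up to logarithms, $d+s\sqrt d$ observations suffice if the predictor covariance is known or exhaustive search is allowed. Otherwise a larger quantity appears:
$$n_*=s\sqrt d\,\min\{s^{1/3},d^{1/4}\}.$$
From a finite affine plane we construct models whose leading canonical correlation and spectral gap are of constant order. If $p\gg s^2d$, no statistic of coordinate degree $D\le\min\{n,n_*/n\}$ in the predictors separates these models from independence. Conversely, a polynomial-time refinement of E-CCA consistently estimates all canonical correlations and all well-separated canonical pairs once $n\gg(d+n_*)\log^3p$. Both results extend to weak correlations. The lower bound is unconditional for the stated class of statistics, which contains the polynomials of degree $D$. For general polynomial-time algorithms it is evidence of hardness, not a proof.

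## 1 Introduction

Canonical correlation analysis (CCA) [11] looks for the most correlated linear combinations of two random vectors $x\in\mathbb R^p$ and $y\in\mathbb R^d$. In genomics and imaging the dimensions are often unbalanced, with $d<n\ll p$. For this setting Wang and Zhou [20] proposed E-CCA, which fits one Lasso per coordinate of $y$ and then solves a $d\times d$ eigenvector problem. The method is fast, and it never estimates the inverse covariance of $x$. If each regression has at most $s$ nonzero coefficients, their bound on the squared error of the canonical vectors is of order $d(d+s)\log p/n$.

In this model every response may use its own predictors. Most theory for sparse CCA instead assumes one small support for all canonical vectors [6, 8, 9, 22]. Here that support can have $ds$ elements, which may exceed $n$.

In this work we show that not knowing the covariance of $x$ has a polynomial cost for low-degree methods, and we determine the cost up to logarithms. The table lists sufficient sample sizes for Gaussian data with bounded condition number and constant spectral gap. Logarithmic factors are omitted.

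| Method | Sample size | When $s=\sqrt d$ |
|---|---|---|
| E-CCA, by the bound in [20] | $d^2+s^2$ | $d^2$ |
| Polynomial time, unknown covariance (Theorem 2) | $d+n_*$ | $d^{7/6}$ |
| Known covariance, or exhaustive search (Proposition 2) | $d+s\sqrt d$ | $d$ |

Our main result, Theorem 1, shows that when $p\gg s^2d$, statistics of low coordinate degree need about $n_*$ observations even to detect that $x$ and $y$ are dependent. The last two rows differ by a power of $d$ whenever $s\ge d^{1/3+c}$ for a fixed $c>0$.

Computational barriers for CCA have been studied before. Gao, Ma and Zhou [9] used a reduction from planted clique, and Laha and Mukherjee [15] used low-degree polynomials. Both find a barrier near $n=s^2$ when the two views are high dimensional and have $s$-sparse canonical vectors. Our barrier can lie polynomially above both $s^2$ and $d$, as the last column shows, and it vanishes when the covariance of $x$ is revealed. We know of no earlier lower or upper bound at the scale $n_*$.

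Section 2 gives the background. Section 3 presents the algorithm and the results, and Section 4 constructs the hard example. Section 5 concludes. The proofs are in Sections 6–8.

## 2 Preliminaries

### 2.1 Canonical correlation analysis with sparse regressions

Write $y=B_*x+\epsilon$, where $\epsilon$ is uncorrelated with $x$ and has covariance $\Sigma_\epsilon$. We abbreviate $\Sigma_{xx}$ to $\Sigma$. The canonical correlations $\rho_1\ge\dots\ge\rho_d$ are the square roots of the eigenvalues of $\Sigma_{yy}^{-1}B_*\Sigma B_*^\top$. The canonical vector $a_k$ is the $k$-th eigenvector, and $b_k\propto B_*^\top a_k$. Both are scaled to unit length. The $n$ independent observations form the columns of $X\in\mathbb R^{p\times n}$ and $Y\in\mathbb R^{d\times n}$.

Throughout, $s\ge2$, $4\le d\le n\le p$ and $L=\log p$. The norm $\|\cdot\|$ is Euclidean or spectral. For $T\subseteq[p]$, $X_T$ consists of the rows of $X$ in $T$, and $P_T$ is the orthogonal projection onto their span. For a $d\times p$ matrix $G$, $G_T$ consists of the columns in $T$.

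### 2.2 Statistics of low coordinate degree

The following notion is due to Hopkins [10]; see also Kunisky [14]. We treat a whole row of $X$ as one coordinate and place no restriction on the use of $Y$.

**Definition 1.** Let $\mathbb Q$ be the law under which all entries of $X$ and $Y$ are independent standard normal. A statistic is *$D$-local* if it is a sum of functions $f_K(Y,X_K)\in L^2(\mathbb Q)$ with $|K|\le D$. For another law $\mathbb P$, put
$$\mathrm{Adv}_D(\mathbb P)=\sup_f\frac{|\mathrm E_{\mathbb P}f-\mathrm E_{\mathbb Q}f|}{\sqrt{\mathrm{Var}_{\mathbb Q}f}},$$
where $f$ ranges over nonconstant $D$-local statistics.

Every polynomial of degree $D$ is $D$-local. A vanishing advantage for $D\gg\log p$ is commonly taken as evidence that no polynomial-time test exists. This implication is false in full generality [18], and none of our theorems uses it.

### 2.3 Other related work

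Klopp and Tsybakov [13] found minimax rates for matrices with sparse rows under entrywise losses. CCA calls for the spectral norm, where pooling the responses helps. We pool by thresholding centered squared column norms at level about $\sqrt d$, as in Collier and Dalalyan [4]. The first two constraints in (2) below are the debiasing constraints of Javanmard and Montanari [12].

The idea of hiding a regression coefficient behind undetectable correlations among predictors appears in Cai and Guo [3]. For a single response, computational barriers are known for prediction with ill-conditioned designs [2] and for testing linear functionals [23]. In our example the design is well conditioned, and each regression by itself is easy to estimate.

## 3 The barrier and a refined E-CCA

### 3.1 Methodology

The Lasso misses small coefficients. When many responses share a predictor, these errors add up in the spectral norm. We therefore find the predictors responsible and refit them before the eigenvector step.

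Let $\kappa$ be the constant in Assumption 1 below, and let $J=\lceil6\kappa^2L^2\rceil$. Split the data into $2J+3$ batches of size $m=\lfloor n/(2J+3)\rfloor$, and put $\delta=\sqrt{L/m}$. Each step, and each repetition within a step, uses a new batch, again denoted by $(X,Y)$.

Given an initial estimate $\hat B_0$, let $R=Y-\hat B_0X$. Call $w\in\mathbb R^m$ *flagged* if
$$S(w):=\|Rw\|^2-\|w\|^2\|R\|_F^2/m>\tau:=C_\tau\sqrt d\,L.\tag{1}$$
The constants $C_\tau$, $C_W$ and $C_0$ are large and depend only on $\kappa$.

**Algorithm 1.**

1. Fit the $d$ Lasso regressions of E-CCA with penalty $C_0\sqrt{mL}$. Keep the $s$ entries of largest absolute value in each row to obtain $\hat B_0$.
2. Start from $U=[p]$ and repeat $J$ times. Using only $X$ and $U$, find a matrix $W$ with columns $w_t\in\mathbb R^m$, $t\in U$, such that
$$\|w_t\|^2\le4\kappa,\qquad\|Xw_t/\sqrt m-e_t\|_\infty\le C_W\delta,\qquad\|W\|^2\le C_W(1+|U|/m).\tag{2}$$
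Remove from $U$ every $t$ for which $w_t$ is not flagged.
3. Start from $T=U$ and repeat $J$ times. Add to $T$ every $t\notin T$ for which $(I-P_T)X^\top e_t/\sqrt m$ is flagged.
4. Regress $R$ on $X_T$ by least squares, and add the coefficients to $\hat B_0$ to obtain $\hat B$.
5. Compute the eigenvalues $\hat\rho_k^2$ and unit eigenvectors $\hat a_k$ of $(YY^\top)^{-1}\hat BX(\hat BX)^\top$. Let $\hat b_k$ be the unit vector along $\hat B^\top\hat a_k$.

If a step is undefined, the output is arbitrary. Problem (2) is a semidefinite feasibility problem, and we show that it has constant-factor slack with high probability. The algorithm therefore runs in polynomial time. The spectral constraint in (2) prevents the debiasing errors from flagging too many predictors.

### 3.2 Theoretical properties

**Assumption 1.** The vector $(x,y)$ is centered Gaussian, and the eigenvalues of its covariance lie in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge4$.

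**Assumption 2.** Every row of $B_*$ has at most $s$ nonzero entries.

Up to constants, the eigenvalue condition is equivalent to Assumptions 1 and 2 of [20]. Assumption 3 of [20] separates all $d$ squared canonical correlations by a constant, which forces $d$ to be bounded. We require a gap only for the pair being estimated.

Below, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences. Define
$$\Lambda(n)=\frac{s\sqrt d}{n}\Big(1+d^{1/4}\min\Big\{1,\frac s{\sqrt n}\Big\}\Big).$$

**Theorem 1.** *Let $1\le D\le n$ and $p\ge s^2d$. There is a prior on models satisfying Assumptions 1 and 2 and*
$$\rho_1^2-\rho_2^2\ge\frac1{144}\min\{1,\Lambda(nD)\},$$
*such that the resulting mixture law $\mathbb P$ of the data satisfies*
$$\mathrm{Adv}_D(\mathbb P)^2\le\exp(Cs^2d/p)-1.$$

For polylogarithmic $D$, this threshold is sharp up to logarithms within the same class of statistics.

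**Proposition 1.** *If $\mathbb P$ is any mixture of models satisfying Assumptions 1 and 2 with $\rho_1^2\ge C\Lambda(n/L)$, then $\mathrm{Adv}_2(\mathbb P)\ge p$.*

The same function controls the error of Algorithm 1. Let $\gamma_k=\min\{\rho_{k-1}-\rho_k,\rho_k-\rho_{k+1}\}$, with $\rho_0=\infty$ and $\rho_{d+1}=0$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\varepsilon^2:=dL^2/n+\Lambda(n/L^3)\le c$. With probability at least $1-1/p$, Algorithm 1 satisfies $\|\hat B-B_*\|\le C\varepsilon$ and, for all $k$,*
$$|\hat\rho_k-\rho_k|\le C\varepsilon,\qquad\min_\pm\|\hat a_k\pm a_k\|+\min_\pm\|\hat b_k\pm b_k\|\le C\varepsilon/\gamma_k.$$

The second term of $\Lambda$ is not an information-theoretic limit.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $\varepsilon_0^2:=(d+s\sqrt d\,L)/n\le c$. The conclusions of Theorem 2 hold with $\varepsilon_0$ in place of $\varepsilon$ for (i) a polynomial-time estimator that is given $\Sigma$, and (ii) an exhaustive-search estimator that is not.*

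**Corollary 1.** *Under Assumptions 1 and 2, if $(d+n_*)L^3=o(n)$, then Algorithm 1 is consistent for all canonical correlations and for every pair with $\gamma_k$ bounded away from zero. If instead $1\le D\le\min\{n,n_*/n\}$ and $s^2d=o(p)$, then some mixture of such models, all with $\rho_1^2-\rho_2^2\ge1/144$, has $\mathrm{Adv}_D\to0$.*

*Proof.* We have $\Lambda(n)=s\sqrt d/n+\min\{sd^{3/4}/n,\,(s^{4/3}d^{1/2}/n)^{3/2}\}$. This tends to zero if $n/n_*\to\infty$ and is at least one if $n\le n_*$. Apply the two theorems. ∎

**Remark 1.** In the second case, estimation is at least as hard as testing. This is clear for $\rho_1$. For the leading pair, the models of Section 4 have $|a_1^\top\Sigma_{yx}b_1|\ge1/24$ and $\|\Sigma_{yx}\|\le1/4$. Suppose half of the data gives unit vectors $\hat a,\hat b$ within $1/24$ of $\pm a_1,\pm b_1$. Then $|\hat a^\top\Sigma_{yx}\hat b|\ge1/48$, whereas this quantity is zero under $\mathbb Q$. The other half estimates it with error $O_P(n^{-1/2})$.

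## 4 A hard example

In the example, each group of responses uses shared predictors along one line of an affine plane, together with private predictors. The private predictors are correlated with the shared ones so that the incidence pattern cancels from $\Sigma_{yx}$. The coefficient matrix stays sparse, while the cross-covariance is spread thinly.

**Parameters.** Put $n'=nD$ and $\bar r=d^{1/4}\min\{1,s/\sqrt{n'}\}$, so that $\bar r\le s$. If $\bar r<8$, take $r=h=1$. Otherwise take a prime $r\in[\bar r/8,\bar r/4]$, which exists by Bertrand's postulate, and $h=\lceil4n'/s^2\rceil\le5\sqrt d/\bar r^2$. In both cases
$$1+\bar r\le9r,\qquad r\le s/2,\qquad hr^2\le\sqrt d/2.\tag{3}$$
Let $\ell=\lfloor s/(2r)\rfloor$, so that $s/4\le r\ell\le s/2$. Let $g=\lceil\sqrt d\rceil$ and $\rho^2=\min\{1,\Lambda(n')\}/144$.

**The plane.** Take the $r^2$ points of $(\mathbb Z/r\mathbb Z)^2$ and $h$ copies of each of its $r^2$ nonvertical lines. Let $M$ be the $hr^2\times r^2$ line–point incidence matrix divided by $r\sqrt h$. Let $u\in\mathbb R^{hr^2}$ and $v\in\mathbb R^{r^2}$ be the unit vectors with constant positive entries.

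Each line has $r$ points and each point lies on $r$ distinct lines, so $Mv=u$ and $M^\top u=v$. Two distinct points lie on one common line if their first coordinates differ, and on none otherwise. Hence
$$M^\top M=vv^\top+(rI-V)/r^2,$$
where $V\succeq0$ is the indicator matrix of equal first coordinates. It follows that $H=\frac{\sqrt r}2(M-uv^\top)$ satisfies
$$Hv=0,\qquad H^\top u=0,\qquad\|H\|\le\tfrac12,\qquad\max_{i,j}H_{ij}^2\le\frac1{4rh}.\tag{4}$$
When $r=1$ we have $H=0$.

**The model.** Let $\Psi_j=I\otimes\mathbf 1_j/\sqrt j$, the isometry that spreads each coordinate evenly over $j$ coordinates. Set $\Sigma_{yy}=I$ and
$$\Sigma=\begin{pmatrix}I&-\Psi_\ell H^\top\Psi_{r\ell}^\top\\-\Psi_{r\ell}H\Psi_\ell^\top&I\end{pmatrix},\qquad B_*=\rho\,\Psi_g\Big(M\Psi_\ell^\top,\ \tfrac2{\sqrt r}\Psi_{r\ell}^\top\Big).$$
By (3), this uses $ghr^2\le d$ responses and $N=r^2\ell+hr^3\ell\le s\sqrt d$ predictors. We call these predictors active. All remaining coordinates are independent standard normal. Each row of $B_*$ has at most $2r\ell\le s$ nonzero entries.

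Multiplying out with (4) gives
$$\Sigma_{yx}=B_*\Sigma=\rho\,\Psi_g\Big(uv^\top\Psi_\ell^\top,\ \tfrac2{\sqrt r}(I-HH^\top)\Psi_{r\ell}^\top\Big),\tag{5}$$
$$B_*\Sigma B_*^\top=\rho^2\,\Psi_g\Big(uu^\top+\tfrac4r(I-HH^\top)\Big)\Psi_g^\top.$$
Thus $\rho_1^2=\rho^2(1+4/r)$ and $\rho_2^2\le4\rho^2/r$, so $\rho_1^2-\rho_2^2\ge\rho^2$. Also $\|\Sigma_{yx}\|\le\sqrt5\rho\le1/4$. The joint covariance is therefore within $3/4$ of the identity in spectral norm, and Assumption 1 holds.

**Small correlations.** The entries of $\Sigma-I$ vanish if $r=1$. Otherwise their squares are at most $1/(4hr^2\ell^2)\le4/(hs^2)\le1/n'$. By (5) and (3), every column of $\Sigma_{yx}$ has squared norm at most $4\rho^2/(r^2\ell)\le16\rho^2/(rs)\le\sqrt d/n'$. Each nonzero entry of a column is repeated at least $g\ge\sqrt d$ times. In summary,
$$\max_{t,t'}(\Sigma-I)_{tt'}^2\le\frac1{nD},\qquad\max_{j,t}(\Sigma_{yx})_{jt}^2\le\frac1{nD},\qquad\max_t\|\Sigma_{yx}e_t\|^2\le\frac{\sqrt d}{nD}.\tag{6}$$

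**The prior.** Apply a uniformly random signed permutation to the $d$ responses. Independently, place the active predictors in $[p]$ by a uniformly random injection $\iota$. These operations preserve both assumptions and all canonical correlations.

## 5 Conclusions and discussion

For Gaussian data, the sample size in the guarantee of [20] can be lowered in polynomial time to $d+n_*$, up to logarithms. The term $d$ is the usual cost of estimating an unrestricted vector $a_1\in\mathbb R^d$. When $p\gg s^2d$, the term $n_*$ is necessary for local statistics. Algorithm 1 serves to locate this threshold. It needs $s$ and $\kappa$ as inputs and is much slower than E-CCA.

Three questions remain open here. We have no reduction from a standard hard problem such as planted clique. We have not treated the lower bound for $p\ll s^2d$, where spectral methods may do better. Finally, Theorem 1 concerns the signal strength at which estimation becomes feasible, and it does not show that the error for the canonical vectors in Theorem 2 is optimal above that threshold.

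## 6 Proof of Theorem 1

We need two lemmas. The first handles the random signed permutation, and the second compares Gaussian likelihoods.

**Lemma 1.** *Let $\Pi$ be a uniform $d\times d$ signed permutation matrix. If $\|z\|_\infty\le1$ and $\|z\|^2\le\sqrt d$, then $\mathrm E\exp(z^\top\Pi z)\le e$.*

*Proof.* Put $\alpha_j=z_j^2$, with mean $\bar\alpha\le d^{-1/2}$. Let $\sigma_i$ be the $i$-th elementary symmetric polynomial of the $\alpha_j$. Average over the signs, use $\cosh t\le1+t^2$ for $|t|\le1$, and then average over the permutation $\pi$:
$$\mathrm Ee^{z^\top\Pi z}\le\mathrm E\prod_j(1+\alpha_j\alpha_{\pi(j)})=\sum_{i=0}^d\frac{\sigma_i^2}{\binom di}\le\sum_{i=0}^d\binom di\bar\alpha^{2i}\le(1+1/d)^d.$$
The second inequality is Maclaurin's inequality $\sigma_i\le\binom di\bar\alpha^i$. ∎

**Lemma 2.** *Let $E,E'$ be symmetric with norms at most $3/4$. Let $\mathcal L_E$ be the likelihood ratio of $n$ draws from $N(0,I+E)$ against $N(0,I)$. Under the latter law,*
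$$\mathrm E\,\mathcal L_E\mathcal L_{E'}\le\exp\Big\{\frac n2\mathrm{tr}(EE')+n\|E\|_F^2\|E'\|_F^2\Big\}.$$

*Proof.* Gaussian integration shows that the left side is $\det(I-EE')^{-n/2}$. Expand $-\log\det(I-EE')=\sum_{j\ge1}\mathrm{tr}\{(EE')^j\}/j$. For $j\ge2$ the trace is at most $(9/16)^{j-2}\|EE'\|_F^2$ in absolute value. These terms therefore sum to at most $2\|E\|_F^2\|E'\|_F^2$. ∎

We now bound the advantage for the prior of Section 4. Norms of random variables are in $L^2(\mathbb Q)$.

Let $\mathrm E_t$ integrate out row $t$ of $X$ under $\mathbb Q$. The operators $\mathsf P_K=\prod_{t\in K}(I-\mathrm E_t)\prod_{t\notin K}\mathrm E_t$, $K\subseteq[p]$, are mutually orthogonal projections that sum to the identity. This is the Efron–Stein decomposition [7]. A $D$-local $f$ has $\mathsf P_Kf=0$ for $|K|>D$.

Let $\mathcal L=d\mathbb P/d\mathbb Q$. Since $Y$ has the same law under $\mathbb P$ and $\mathbb Q$, we have $\mathsf P_\emptyset\mathcal L=1$. By the Cauchy–Schwarz inequality,
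$$\mathrm{Adv}_D(\mathbb P)^2\le\sum_{1\le|K|\le D}\|\mathsf P_K\mathcal L\|^2.\tag{7}$$

Fix $K$ with $1\le k=|K|\le D$, and let $\mathcal L_\iota$ be the likelihood ratio given $\iota$. It does not depend on inactive rows. Hence $\mathsf P_K\mathcal L_\iota=0$ unless all of $K$ is active, an event of probability at most $(N/p)^k$. On this event $\|\mathsf P_K\mathcal L_\iota\|\le\|\mathcal L_{\iota,K}\|$, where $\mathcal L_{\iota,K}$ is the likelihood ratio of $(Y,X_K)$ given $\iota$.

Let $I+E$ and $I+E'$ be the covariances of $(y,x_K)$ under two independent signed permutations. Let $c_t$, $t\in K$, be the corresponding columns of (5), padded with zeros to length $d$. By (6) and $k,d\le n$,
$$\|E\|_F^2=\|E'\|_F^2\le\frac{k+2\sqrt d}n,\qquad n\|E\|_F^4\le2k+8,\qquad\frac n2\mathrm{tr}(EE')\le\frac k2+n\sum_{t\in K}c_t^\top\Pi c_t,$$
where $\Pi$ is a uniform signed permutation. Lemma 2 and convexity give
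$$\|\mathcal L_{\iota,K}\|^2\le e^{5k/2+8}\,\frac1k\sum_{t\in K}\mathrm E\exp(nk\,c_t^\top\Pi c_t)\le e^{12k}.$$
The last step applies Lemma 1 to $z=\sqrt{nk}\,c_t$, as (6) permits.

Averaging over $\iota$ gives $\|\mathsf P_K\mathcal L\|\le(N/p)^ke^{6k}$. So (7) is at most
$$\sum_{k\ge1}\binom pk(N/p)^{2k}e^{12k}\le\exp(e^{12}N^2/p)-1.$$
Since $N^2\le s^2d$, the theorem follows. ∎

## 7 Proof of Theorem 2

Call an event *likely* if, given the earlier batches, it fails with probability at most $Cp^{-10}$. We use $O(p^3)$ such events and work on their intersection. Put
$$\theta=\sqrt d\,\delta^2,\qquad\lambda=\Lambda(m/L)=s\theta\,(1+d^{1/4}\min\{1,s\delta\}).$$
We have $\lambda+d/m\le C\varepsilon^2$. By taking $c$ small, we may assume that $m/(d+s\sqrt dL)$ exceeds any given constant.

Lemmas 3 and 4 collect known results. Lemma 5 describes the flagging rule, and Lemma 6 is the deterministic inequality that produces $\Lambda$.

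**Lemma 3.**

*(a) [16] If $z\sim N(0,V)$ and $v$ is fixed, it is likely that*
$$\big|\|z\|^2-\mathrm{tr}V\big|\le C(\sqrt L\|V\|_F+L\|V\|),\qquad(v^\top z)^2\le CL\,v^\top Vv.$$
*Consequently, for two centered jointly Gaussian variables with standard deviations $\sigma,\sigma'$, the sample covariance in a batch is likely to be within $C\sigma\sigma'\delta$ of its mean.*

*(b) [5] The singular values of an $i\times j$ standard Gaussian matrix, $i\le j$, are within $\sqrt i+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$.*

*(c) [1, 19] Under Assumptions 1 and 2 with $m\ge CsL$, it is likely that each Lasso in Step 1 has squared Euclidean error at most $Cs\delta^2$.*

Keeping the $s$ largest entries at most doubles the Euclidean error. So $\Delta=B_*-\hat B_0$ has the following property:
$$\text{each row is $2s$-sparse and has squared norm at most }Cs\delta^2.\tag{8}$$
In particular, the rows have $\ell_1$ norm at most $Cs\delta$, and $\|\Delta\|_F^2\le Cds\delta^2\le\sqrt d$. From now on $\Delta$ is fixed.

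**Lemma 4.** *If $0\preceq A'\preceq A$ and $q\ge1$ is an integer, then $\mathrm{tr}(A'^q)\le\mathrm{tr}(A^{q-1}A')$.*

*Proof.* Write $A'=A^{1/2}ZA^{1/2}$ with $0\preceq Z\preceq I$. The Lieb–Thirring inequality [17] states that $\mathrm{tr}\{(A^{1/2}ZA^{1/2})^q\}\le\mathrm{tr}(A^qZ^q)$. Now use $Z^q\preceq Z$. ∎

**Lemma 5.** *Assume (8), and let $C_\tau$ be large enough.*

*(a) Let $w$ depend on the current batch only through $X$, with $\|w\|^2\le4\kappa$. It is likely that $\|\Delta Xw\|^2\ge\tau/2$ if $w$ is flagged, and $\|\Delta Xw\|^2\le3\tau$ if it is not.*

*(b) Fix $T$ with $|T|\le m/2$, and put $\tilde x=x-\mathrm E(x\mid x_T)$. Fix $\omega\in\mathbb R^p$ with $\sigma^2=\mathrm{Var}(\omega^\top\tilde x)\in[1/\kappa,\kappa]$. Let $w=(I-P_T)X^\top\omega/\sqrt m$ and $\mu=\mathrm{Cov}(\Delta\tilde x,\omega^\top\tilde x)$. It is likely that $\|\mu\|^2\ge\theta$ if $w$ is flagged, and $\|\mu\|^2\le C\theta$ if it is not.*

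*Proof.* (a) Given $X$, we have $Rw=\Delta Xw+z$ with $z\sim N(0,\|w\|^2\Sigma_\epsilon)$. Note that $\mathrm{tr}(\Delta\Sigma\Delta^\top)\le\kappa\sqrt d$. By Lemma 3(a), both $\|z\|^2$ and $\|w\|^2\|R\|_F^2/m$ are within $C\sqrt dL$ of $\|w\|^2\mathrm{tr}\Sigma_\epsilon$. Also $2|z^\top\Delta Xw|\le\frac12\|\Delta Xw\|^2+CL$. For large $C_\tau$ this gives
$$\big|S(w)-\|\Delta Xw\|^2\big|\le\tfrac12\|\Delta Xw\|^2+\tau/4,$$
which proves (a).

(b) Condition on $X_T$, and let the columns of $O$ be an orthonormal basis of the range of $I-P_T$. The $m-|T|$ columns of $XO$ are independent copies of $\tilde x$. So it is likely that $\|w\|^2/\sigma^2\in[1/4,2]$.

Write $\Delta\tilde x=\mu\,\omega^\top\tilde x/\sigma^2+\zeta$, where $\zeta$ is independent of $\omega^\top\tilde x$ and $\mathrm{Cov}(\zeta)\preceq\Delta\Sigma\Delta^\top$. Then
$$\Delta Xw=\sqrt m\,\frac{\|w\|^2}{\sigma^2}\mu+\|w\|\zeta',$$
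where $\zeta'$ has the law of $\zeta$. By Lemma 3(a), the last term has squared norm at most $C\sqrt dL\le\tau/8$. Part (a) now gives $\|\mu\|^2\ge\tau/(32m)$ in the flagged case and $\|\mu\|^2\le C\tau/m$ otherwise. Finally, $\tau/m=C_\tau\theta$. ∎

If a matrix $Z$ has $2s$-sparse rows, the Cauchy–Schwarz inequality in each row gives $\|Zv\|^2\le2s\sum_{j,t}Z_{jt}^2v_t^2$. Hence
$$\|Z\|^2\le2s\max_t\|Ze_t\|^2.\tag{9}$$

**Lemma 6.** *Assume (8). Let $G\in\mathbb R^{d\times p}$ and $V\subseteq[p]$. Suppose that for each $t\in V$ we have $\|Ge_t\|^2\le C\theta$, and that there is a vector $\phi_t$ with*
$$\|\phi_t\|^2\le C\theta,\qquad\|\Delta e_t-\phi_t\|_\infty\le Cs\delta^2.\tag{10}$$
*Then $\|G_V\Delta_V^\top\|\le C(\|G\|\sqrt\lambda+\lambda)$.*

*Proof.* If the $d$ rows of $Z$ have $\ell_1$ norm at most $\nu$, each column of $G_VZ^\top$ has norm at most $C\nu\sqrt\theta$. Therefore
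$$\|G_VZ^\top\|\le\|G_VZ^\top\|_F\le Cd^{3/4}\delta\nu.\tag{11}$$
If $s\delta\ge1$, take $Z=\Delta_V$ and $\nu=Cs\delta$. The bound is then $Cd^{3/4}s\delta^2\le C\lambda$.

If $s\delta<1$, let $Z_1$ agree with the matrix $(\phi_t)_{t\in V}$ on the support of $\Delta_V$ and vanish elsewhere. By (9), $\|Z_1\|^2\le Cs\theta\le C\lambda$. The rows of $Z_2=\Delta_V-Z_1$ have $\ell_1$ norm at most $Cs^2\delta^2$. So (11) gives $\|G_VZ_2^\top\|\le Cd^{3/4}s^2\delta^3\le C\lambda$. Add the two contributions. ∎

We now follow the remaining steps of the algorithm.

**Step 2.** By Lemma 3(a) and (b), the vectors $w_t=X^\top\Sigma^{-1}e_t/\sqrt m$ are likely to satisfy (2) with all right-hand sides halved. So the problem is feasible.

Let $W$ be the solution found, and let $U'$ be the set retained. Lemma 3(a) gives $\|\Delta X\|_F^2\le Cm\|\Delta\|_F^2\le CdsL$. By Lemma 5(a),
$$|U'|\,\tau/2\le\|\Delta XW\|_F^2\le\|\Delta X\|_F^2\|W\|^2\le CdsL\,(1+|U|/m).$$
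Thus $|U'|\le Cs\sqrt d+|U|/2$. After $J\ge\log_2p$ repetitions, $|U|\le Cs\sqrt d$.

For a removed index $t$, put $\phi_t=\Delta Xw_t/\sqrt m$, using the batch in which it was removed. Lemma 5(a) gives $\|\phi_t\|^2\le3\tau/m$. The second constraint in (2) and the $\ell_1$ bound on the rows of $\Delta$ give $\|\Delta e_t-\phi_t\|_\infty\le Cs\delta^2$. So (10) holds for every $t$ outside the final set $U$.

**Step 3.** Consider a repetition with current set $T\supseteq U$ and $|T|\le m/2$. Put
$$\tilde\Sigma=\mathrm{Cov}(x\mid x_T),\qquad G=\Delta\tilde\Sigma,\qquad A=\Delta\tilde\Sigma\Delta^\top.$$
The matrix $\tilde\Sigma$ vanishes outside $T^c\times T^c$, and that block has eigenvalues in $[1/\kappa,\kappa]$. Hence
$$GG^\top\preceq\kappa A,\qquad\Delta_{T^c}\Delta_{T^c}^\top\preceq\kappa A.\tag{12}$$

Let $F$ be the set of added indices and $V=T^c\setminus F$. Lemma 5(b) with $\omega=e_t$ gives $\|Ge_t\|^2\ge\theta$ on $F$ and $\|Ge_t\|^2\le C\theta$ on $V$. Conditioning further on $x_F$ replaces $A$ by
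$$A'=A-G_F\tilde\Sigma_{FF}^{-1}G_F^\top,\qquad0\preceq A'\preceq A-G_FG_F^\top/\kappa.\tag{13}$$
Each added index lowers $\mathrm{tr}A$ by at least $\theta/\kappa$. The initial trace is at most $Cds\delta^2$, so at most $Cs\sqrt d$ indices are ever added. By induction, $|T|\le Cs\sqrt d\le m/2$ throughout.

It remains to show that $J$ repetitions make $\|A\|$ small. Let $q=\lceil\log d\rceil+1$ and $\Phi=\mathrm{tr}A^q$. By Lemma 4, $\Phi$ never increases. Since $A=G_V\Delta_V^\top+G_F\Delta_F^\top$,
$$\Phi=\mathrm{tr}(A^{q-1}G_V\Delta_V^\top)+\mathrm{tr}(A^{q-1}G_F\Delta_F^\top).$$
Hölder's inequality gives $\mathrm{tr}A^{q-1}\le d^{1/q}\Phi^{1-1/q}\le e\Phi^{1-1/q}$. By Lemma 6, (12) and $\|A\|\le\Phi^{1/q}$, the first term is at most
$$C\Phi^{1-1/q}\big(\sqrt{\Phi^{1/q}\lambda}+\lambda\big).$$
This is at most $\Phi/2$ as long as $\Phi^{1/q}\ge C_1\lambda$, for a suitable constant $C_1$. In that case the Cauchy–Schwarz inequality, (12) and (13) give
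$$\frac{\Phi^2}4\le\mathrm{tr}(A^{q-1}G_FG_F^\top)\,\mathrm{tr}(A^{q-1}\Delta_F\Delta_F^\top)\le\kappa^2\Phi\,\mathrm{tr}\{A^{q-1}(A-A')\}.$$
Lemma 4 then yields $\mathrm{tr}(A'^q)\le\{1-1/(4\kappa^2)\}\Phi$.

Initially $\Phi^{1/q}\le\mathrm{tr}A\le C\sqrt d\,\lambda$. Since $J\ge2\kappa^2q\log d$, the final set $T$ has $\|A\|\le C\lambda$.

**Step 4.** Define $\Gamma$ by $\Gamma x=\mathrm E(\Delta x\mid x_T)$. Then $(\Delta-\Gamma)\Sigma(\Delta-\Gamma)^\top=A$, so $\|\Delta-\Gamma\|^2\le C\lambda$.

The columns of $R-\Gamma X$ are independent of $X_T$ and have covariance $\Sigma_\epsilon+A\preceq CI$. Given $X_T$, the least squares error is distributed as $(\Sigma_\epsilon+A)^{1/2}Z(X_TX_T^\top)^{-1/2}$, where $Z$ is a $d\times|T|$ standard Gaussian matrix. By Lemma 3(b), its squared norm is at most $C(d+|T|+L)/m$. Hence
$$\|\hat B-B_*\|^2\le C(\lambda+d/m)\le C\varepsilon^2.$$

**Step 5.** The matrix $\mathcal K=\Sigma_{yy}^{-1/2}B_*\Sigma^{1/2}$ has singular values $\rho_k$. Its singular vectors satisfy $a_k\propto\Sigma_{yy}^{-1/2}u_k$ and $b_k\propto\Sigma^{-1/2}v_k$.

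Let $\hat\Sigma$ and $\hat\Sigma_{yy}$ be the sample covariances of the last batch. Let $P$ project onto the row space of $\hat B\Sigma^{1/2}$, and put
$$\Xi=P\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}P+I-P,\qquad\hat{\mathcal K}=\hat\Sigma_{yy}^{-1/2}\hat B\Sigma^{1/2}\Xi^{1/2}.$$
The projection $P$ has rank at most $d$ and is independent of this batch. Lemma 3(b) gives $\|\Xi-I\|+\|\hat\Sigma_{yy}-\Sigma_{yy}\|\le C\varepsilon$. Therefore $\|\hat{\mathcal K}-\mathcal K\|\le C\varepsilon$.

We have $\hat{\mathcal K}\hat{\mathcal K}^\top=\hat\Sigma_{yy}^{-1/2}\hat B\hat\Sigma\hat B^\top\hat\Sigma_{yy}^{-1/2}$. So the singular values of $\hat{\mathcal K}$ are the $\hat\rho_k$, and Weyl's inequality gives $|\hat\rho_k-\rho_k|\le C\varepsilon$.

The bound for the vectors is trivial if $\gamma_k\le C\varepsilon$. Otherwise $\hat\rho_k>0$, and the singular vectors of $\hat{\mathcal K}$ satisfy
$$\hat a_k\propto\hat\Sigma_{yy}^{-1/2}\hat u_k,\qquad\hat b_k\propto\Sigma^{-1/2}\Xi^{-1/2}\hat v_k.$$
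By Wedin's theorem [21], $\hat u_k$ and $\hat v_k$ are within $C\|\hat{\mathcal K}-\mathcal K\|/\gamma_k$ of $\pm u_k$ and $\pm v_k$. The matrices applied to them are well conditioned and within $C\varepsilon$ of $\Sigma_{yy}^{-1/2}$ and $\Sigma^{-1/2}$. The theorem follows. ∎

## 8 Proofs of the propositions

**Proof of Proposition 1.** Use one batch, so $m=n$, and take $\hat B_0=0$. Since $\rho_1\le1$, the hypothesis implies $n\ge Cs\sqrt dL$.

Let $f$ count the entries of $XX^\top/n-I$ and $YX^\top/n$ that exceed $C_2\delta$ in absolute value, together with the flagged vectors among $X^\top e_t/\sqrt n$, $t\in[p]$. This is a 2-local sum of at most $3p^2$ indicators. For large $C_2$ and $C_\tau$, each indicator is likely to vanish under $\mathbb Q$, by Lemmas 3(a) and 5. Hence $\mathrm E_{\mathbb Q}f^2\le Cp^{-6}$. It suffices to show that $f\ge1$ is likely under each model in the mixture.

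This holds if some entry of $\Sigma-I$ or $\Sigma_{yx}$ exceeds $2C_2\delta$ in absolute value, so suppose none does. If row $j$ of $B_*$ has support $K$, its nonzero part is $\Sigma_{KK}^{-1}\mathrm{Cov}(x_K,y_j)$. Thus $\Delta=B_*$ satisfies (8). By Lemma 5(b) with $T=\emptyset$, $f\ge1$ is likely if some column of $G=\Sigma_{yx}$ has squared norm above $C\theta$.

In the remaining case, (10) holds with $\phi_t=Ge_t$, because $B_*-G=B_*(I-\Sigma)$. For $A=B_*\Sigma B_*^\top$, Lemma 6 with $V=[p]$ gives $\|A\|\le C(\sqrt{\|A\|\lambda}+\lambda)$. Then $\rho_1^2\le\kappa\|A\|\le C\Lambda(n/L)$. The hypothesis excludes this when its constant is large enough. ∎

**Proof of Proposition 2.** Use four batches of size $m=\lfloor n/4\rfloor$, and run Step 1. Note that $s\theta\le C\varepsilon_0^2$.

(i) Let $T$ be the set of $t$ for which $X^\top\Sigma^{-1}e_t/\sqrt m$ is flagged. Apply Lemma 5(b) with the empty conditioning set and $\omega=\Sigma^{-1}e_t$, so that $\mu=\Delta e_t$. It gives $|T|\le\|\Delta\|_F^2/\theta\le Cs\sqrt d$. Together with (9), it also gives $\|\Delta_{T^c}\|^2\le Cs\theta$. Hence $\|A\|\le Cs\theta$, and the analysis of Steps 4 and 5 applies with $s\theta$ in place of $\lambda$.

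(ii) Let $\Gamma_*$ keep the columns of $\Delta$ with squared norm above $\theta$ and set the others to zero. It has at most $l=\lceil Cs\sqrt d\rceil$ nonzero columns, and $\|\Delta-\Gamma_*\|^2\le2s\theta$ by (9). Among matrices with at most $l$ nonzero columns, let $\hat\Gamma$ minimize
$$\max_{|K|\le2l}\|(R-\Gamma X)X_K^\top\|/m.$$

Apply Lemma 3(b) with $t=C\sqrt{lL}$ and take a union bound over $K$. It is likely that the sample covariances of all the vectors $((\Delta-\Gamma_*)x+\epsilon,\ x_K)$ are within $C\varepsilon_0$ of their means in spectral norm. The objective is then at most $C\varepsilon_0$ at $\Gamma_*$, and hence also at $\hat\Gamma$. Moreover, $X_KX_K^\top/m\succeq I/(2\kappa)$ for every such $K$.

Taking $K$ to be the union of the two column supports gives $\|\hat\Gamma-\Gamma_*\|\le C\varepsilon_0$. Put $\hat B=\hat B_0+\hat\Gamma$ and apply Step 5. ∎
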